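# Partial Correlation Analysis for Causal Discovery in Mixture of DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-based methods for mixtures of directed acyclic graphs (DAGs) are analyzed with a conditional independence oracle. In experiments they are run with partial correlation tests, even though a mixture is not Gaussian. This paper determines what those tests measure. For mixtures of any number of linear models with arbitrary, possibly conflicting, causal orders, a necessary and sufficient graphical condition is established for a partial correlation to vanish identically. It differs from d-separation in that a conditioned non-collider transmits dependence when it lies between two component-specific parameters. When conditional means vary, the condition coincides with d-separation in the composite DAG, and under Gaussian noise the classical test has exact finite-sample level. When all components are centered, the emergent edges that the test loses are characterized exactly. Finally, the condition can be checked in polynomial time, whereas the vanishing of a general covariance minor is shown to be equivalent to symbolic determinant identity testing, even for mixtures of trees.

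## 1 Introduction

### 1.1 Motivation

Pooling data from several causal models can make two variables inseparable although they are adjacent in none of the models. Varıcı et al. (2024a) call such pairs *emergent edges* and study them through the composite DAG of Saeed et al. (2020). The theory in both papers concerns conditional independence (CI), and the experiments in both test partial correlations. Varıcı et al. (2024a, Appendix C.2) acknowledge the mismatch and report that a more general test brings no visible improvement.

This observation needs an explanation. Outside the Gaussian family, CI and zero partial correlation do not imply each other (Baba et al., 2004). For a single linear model, d-separation governs both notions under any noise distribution (Spirtes et al., 2000). That result does not apply to a mixture, whose regression functions are nonlinear and whose components may have no common causal order. Hence, we ask: *which partial correlations vanish in a mixture of linear DAG models, and which emergent edges do they reveal?*

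### 1.2 Contribution

We allow each edge weight, intercept, and noise variance to be either shared by the components or specific to each. The results are as follows.

- We give a sound and complete criterion for vanishing partial correlations. It holds for arbitrary component DAGs and every positive choice of mixing weights (Theorem 1).
- When conditional means vary, the criterion is exactly composite d-separation (Theorem 2), and the Gaussian test is exactly calibrated under Gaussian noise (Proposition 1). This covers the two-component experiments of Varıcı et al. (2024a).
- For centered components, the test loses precisely the emergent edges between two varying nodes that have no common ancestor in any component (Theorem 3).
- The criterion is a reachability test. In contrast, deciding general rank constraints on the same covariance matrix is as hard as symbolic determinant identity testing (Theorem 4).

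### 1.3 Related Work

**Causal discovery of a mixture of DAGs.** Graphical representations of the CI relations in a mixture are developed by Spirtes (1995), Saeed et al. (2020), and Strobl (2023). Varıcı et al. (2024a) analyze emergent edges, and Varıcı et al. (2024b) use interventions to distinguish them from true edges. The closest result to ours is Lemma 3.3 of Saeed et al. (2020), an invariance property of conditional distributions. The soundness half of Theorem 2 can be deduced from it, and we use it for Proposition 1. It does not determine when a partial correlation is nonzero.

**Pooled linear models.** Ramsey et al. (2011) examine how pooling records alters dependence. Edgar & Battey (2026) consider the covariance of a two-component Gaussian mixture in their study of confidence sets of causal models. In multilevel mediation, the covariance of two random slopes is known to contribute to the average indirect effect (Kenny et al., 2003). This is the simplest instance of the mechanism behind our criterion. We are not aware of an earlier complete criterion for pooled data.

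**Algebraic constraints in a single DAG.** Trek separation expresses the generic rank of every covariance submatrix as a minimum cut (Sullivant et al., 2010). Our hardness proof uses sums over treks with restricted legs, an idea that appears in Drton et al. (2020). Boege et al. (2024) show that equality constraints among parameters can destroy faithfulness. Thus, completeness cannot be taken for granted once parameters are shared.

## 2 Correlation Framework for DAG Mixtures

**DAG models.** Let $\mathcal G_1,\dots,\mathcal G_m$, with $m\ge2$, be DAGs on $\mathbf V=\{1,\dots,n\}$. We write $\mathrm{pa}_\ell(v)$ for the parents of $v$ in $\mathcal G_\ell$, and $\mathrm{an}^+_\ell(v)$ for its ancestors including $v$. The symbol $\rightsquigarrow$ denotes a directed walk, possibly of length zero. Walks may repeat edges and nodes, including their endpoints. An interior visit to a node is a *collider* if both adjacent edges of the walk point into it.

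**Probability models.** Component $\ell$ has a fixed probability $q_\ell>0$ and obeys
$$X_v=\mu_v^\ell+\sum_{u\in\mathrm{pa}_\ell(v)}b^\ell_{uv}X_u+\varepsilon_v^\ell .$$
The noises are independent and centered, with variances $\omega_v^\ell>0$. They need not be Gaussian.

**Definition 1 (Sharing Pattern)** *A sharing pattern declares each edge weight, intercept, and variance to be either* shared *(present with one value in all components) or* free *(given a separate value in each component where it occurs). An intercept may instead be* absent *(zero in all components). The set $\Delta$ consists of the nodes whose equation has a free parameter.*

Nodes outside $\Delta$ have the same parents in every component, and we omit the subscript $\ell$ for them. Shared variances are fixed at arbitrary positive values. All other parameters are treated as variables.

Let $\Sigma$ be the covariance matrix of the mixture. For distinct $i,j$ and $S\subseteq\mathbf V\setminus\{i,j\}$, the partial covariance is
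$$\sigma_{ij\cdot S}=\Sigma_{ij}-\Sigma_{iS}\Sigma_{SS}^{-1}\Sigma_{Sj}.$$
It is a rational function of the parameters. Hence, it either vanishes identically, written $\sigma_{ij\cdot S}\equiv0$, or is nonzero almost everywhere.

**Definition 2 (Composite DAG (Saeed et al., 2020))** *The composite DAG consists of disjoint copies of the components and a root $y$ that points to every copy of every node in $\Delta$. The copy of $v$ in $\mathcal G_\ell$ is $v_\ell$. We write $i\perp\!\!\!\perp^{\rm M}j\mid S$ if the copies of $S$ d-separate the copies of $i$ from those of $j$.*

**Definition 3 (Mixture and Correlation Graphs)** *The pair $(i-j)$ belongs to $\mathbf E_{\rm M}$ if no $S$ satisfies $i\perp\!\!\!\perp^{\rm M}j\mid S$. It belongs to $\mathbf E_\rho$ if no $S$ satisfies $\sigma_{ij\cdot S}\equiv0$.*

Under mixture faithfulness, $\mathbf E_{\rm M}$ is the edge set of the mixture graph of Varıcı et al. (2024a). Its members that are adjacent in no component are the emergent edges. The next definition represents all the parameters by edges.

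**Definition 4 (Labeled Graph)** *The labeled graph $\mathcal G_{\rm L}$ contains $\mathbf V$, a root $0$ representing the constant $1$, and a root $v^*$ for each node $v$ with a free variance. It has the following edges.*

- *A shared weight $b_{uv}$ gives one* shared edge *$u\to v$. A free weight gives a* private edge *$u\to v$ with label $\ell$ for each $\mathcal G_\ell$ that contains $u\to v$.*
- *A shared or free intercept $\mu_v$ gives edges $0\to v$ in the same way.*
- *A free variance $\omega_v$ gives private edges $v^*\to v$, one for each label.*

The heads of the private edges are exactly the nodes in $\Delta$. The colliders of a walk cut it into collider-free pieces, which we call its *treks*.

**Definition 5 (Open Walk)** *Let $C=S\cup\{0\}$. A walk from $i$ to $j$ in $\mathcal G_{\rm L}$ is* open *given $S$ if:*

- **(O1)** *every collider is in $C$;*
- **(O2)** *every non-collider visit to $C$ lies between two private edges of its own trek;*
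- **(O3)** *between any two private edges with different labels, the walk visits $C$.*

The two private edges in (O2) need not be adjacent to the visit.

## 3 Causal Discovery Objective

A partial correlation test has access to the distribution only through $\Sigma$. We describe what it can learn through three objectives:

**Objective₁:** characterizing the triples $(i,j,S)$ with $\sigma_{ij\cdot S}\equiv0$;

**Objective₂:** comparing the correlation graph with the mixture graph;

**Objective₃:** determining the complexity of these constraints and of general rank constraints on $\Sigma$.

## 4 Correlation Analysis in Mixture Graphs

Section 4.1 addresses Objective₁, Sections 4.2 and 4.3 address Objective₂, and Section 4.4 addresses Objective₃. All proofs are in Appendix A.

### 4.1 Separability Under General Sharing Patterns

**Theorem 1 (Vanishing Partial Correlations – Necessary and Sufficient Conditions)** *For any component DAGs, any sharing pattern, and any positive mixing weights, $\sigma_{ij\cdot S}\equiv0$ if and only if no walk from $i$ to $j$ is open given $S$.*

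Without private edges, this is the usual d-separation criterion. Mixing changes it in two ways. By (O2), conditioning on a non-collider fails to block a trek when parameters vary on both sides of it. By (O3), a walk can pass from one component to another, but only across a conditioned node. The criterion does not involve the mixing weights, so equal weights create no additional identities.

The main difficulty is completeness. Different open walks can carry the same monomial with opposite signs. We avoid tracking these cancellations by differentiating twice with respect to a private weight. If a complete cancellation occurred, a strictly positive conditional variance would force a contradiction in the second derivative.

### 4.2 Mixtures with Varying Means

Call a sharing pattern *mean-varying* if no intercept is absent and every node in $\Delta$ has a free intercept or a free incoming weight. All intercepts may be shared.

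**Theorem 2 (Agreement with the Composite DAG)**

1. *For every sharing pattern, $i\perp\!\!\!\perp^{\rm M}j\mid S$ implies $\sigma_{ij\cdot S}\equiv0$.*
2. *For every mean-varying pattern, the converse also holds.*

The reason is that the constant node $0$ takes over the role of the latent node $y$. It is always conditioned on, but by (O2) it transmits dependence between varying mechanisms.

The two-component simulations of Varıcı et al. (2024a) use shared, randomly drawn intercepts, and each node in $\Delta$ has an incoming edge that occurs in only one component. This pattern is mean-varying. Therefore, with probability one over their parameter draw, a partial correlation oracle answers every query exactly as their theory assumes. The test is also valid in finite samples.

**Proposition 1 (Exact Level)** *Suppose that the noises are Gaussian and $i\perp\!\!\!\perp^{\rm M}j\mid S$. Let $\hat\rho$ be the sample partial correlation from $N>|S|+2$ independent observations, whose component memberships may be random or fixed. Then $\hat\rho\sqrt{(N-|S|-2)/(1-\hat\rho^2)}$ has exactly Student's $t$ distribution with $N-|S|-2$ degrees of freedom.*

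Theorem 2 also has a structural consequence. Composite d-separation cannot always be represented by a maximal ancestral graph (Saeed et al., 2020), but it can always be represented by one Gaussian distribution.

**Corollary 1 (Gaussian Representation)** *The separation statements of any composite DAG among subsets of $\mathbf V$ are exactly the CI statements of some nonsingular Gaussian distribution on $\mathbb R^n$.*

### 4.3 Properties of Centered Mixtures

Call a pattern *centered* if all intercepts are absent and every node in $\Delta$ has a free variance and only free incoming weights. Intercepts are absent, for instance, when each data source is mean-centered before pooling. Node $0$ is then isolated and cannot replace $y$. Nevertheless, only one kind of emergent edge is lost.

**Theorem 3 (Emergent Edges in Centered Mixtures)** *For a centered pattern,*
$$\mathbf E_\rho=\mathbf E_{\rm M}\setminus\big\{(i-j):\ i,j\in\Delta,\ \ \mathrm{an}^+_\ell(i)\cap\mathrm{an}^+_\ell(j)=\emptyset\ \text{ for all }\ell\big\}.$$

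In particular, every emergent edge with an endpoint outside $\Delta$ remains visible under every conditioning set. Centering cannot remove these edges.

### 4.4 Algorithmic Perspective

Open walks can be found by a variant of Bayes-ball (Shachter, 1998). The search records the current node, whether the last edge points into it, and a status in $\{\mathsf{none},\mathsf{pending},1,\dots,m\}$.

**Algorithm 1.** Start at $i$ with status $\mathsf{none}$, and explore all states reachable under these rules.

1. A collider visit requires the node to be in $C$ and the status not to be $\mathsf{pending}$. It sets the status to $\mathsf{none}$.
2. A non-collider visit to $C$ requires the status not to be $\mathsf{none}$. It sets the status to $\mathsf{pending}$.
3. A private edge with label $\ell$ requires the status not to be a different label. It sets the status to $\ell$.
4. Shared edges and all other visits preserve the status.

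Accept if $j$ is reached with a status other than $\mathsf{pending}$.

Status $\mathsf{none}$ means that the current trek has no private edge yet. Status $\mathsf{pending}$ means that it has visited $C$ since its last private edge. Hence, the rules enforce exactly (O1)–(O3), and the running time is $O(m)$ times the size of $\mathcal G_{\rm L}$.

A vanishing partial correlation is a particular vanishing minor of $\Sigma$. For a single DAG, trek separation decides the vanishing of every minor in polynomial time. For mixtures, this extension meets a barrier. *Symbolic determinant identity testing* (SDIT) asks whether a square matrix of affine forms with integer coefficients has identically zero determinant.

**Theorem 4 (General Rank Constraints)** *Given component DAGs, a sharing pattern, and sets $A,B\subseteq\mathbf V$ of equal size, deciding whether $\det\Sigma_{A,B}\equiv0$ under equal mixing weights is equivalent to SDIT under polynomial-time many-one reductions. Hardness holds for tree-structured components with zero means and unit noise variances.*

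If SDIT is in NP, then either $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas (Kabanets & Impagliazzo, 2004). Any complete extension of trek separation to mixtures with efficiently checkable separators would therefore imply the same conclusion. For two components, the ranks already encode non-bipartite matching.

**Proposition 2 (Two Components)** *From any undirected graph with matching number $\nu$, one can construct in polynomial time a two-component mixture, sets $A,B$, and an integer $c$ such that $\Sigma_{A,B}$ has generic rank $c+2\nu$.*

## 5 Illustrative Examples

The following closed-form cases illustrate Theorem 1. Here $\mathbb E_q$ and $\mathrm{Cov}_q$ average over the component index. Unless stated otherwise, variances equal one and intercepts are absent.

**A chain.** For $i\to s\to j$ with weights $a$ and $b$,
$$\sigma_{ij\cdot s}=\mathbb E_q[ab]-\frac{\mathbb E_q[a]\,\mathbb E_q[b(1+a^2)]}{1+\mathbb E_q[a^2]}.$$
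This vanishes if either weight is shared, as (O2) predicts. For two equally likely components with $a=(1,0)$ and $b=(0,1)$, it equals $-1/6$.

**A varying variance.** In the same chain, let $a$ be shared, and let $b$ and $\omega_i$ be free. Then
$$\sigma_{ij\cdot s}=\frac{a\,\mathrm{Cov}_q(\omega_i,b)}{1+a^2\,\mathbb E_q[\omega_i]}.$$
The corresponding open walk is $i\leftarrow i^*\to i\to s\to j$.

**The role of intercepts.** Take two disjoint edges $u\to i$ and $v\to j$ with free weights $a,b$, and shared intercepts $\mu_u,\mu_v$. Then $\Sigma_{ij}=\mu_u\mu_v\,\mathrm{Cov}_q(a,b)$. The emergent edge $(i-j)$ is detected through the walk $i\leftarrow u\leftarrow0\to v\to j$, and it disappears after centering.

## 6 Discussion

**Summary.** Partial correlations in a mixture of linear DAG models obey an exact separation criterion. With varying means, it agrees with the composite DAG, which justifies the use of Gaussian tests. With centered components, it removes an explicit set of emergent edges. General rank constraints on the same covariance matrix are as hard as SDIT.

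**Limitations.** The mechanisms are linear. Completeness holds for almost all parameters and gives no lower bound on the power of a test. For $m\ge3$, we do not cover parameters tied across only some of the components.

**Future work.** The reduction in Theorem 4 uses a growing number of components. It remains open whether covariance ranks can be computed in deterministic polynomial time for fixed $m$, even for $m=2$.

## A Proofs of the Main Results

### A.1 A walk expansion

Rescale the variables so that all shared variances equal one. Write each free variance as $\omega_v^\ell=1+\lambda_e^2$, where $e$ is the edge $v^*\to v$ with label $\ell$. This covers an open set of variances, so it does not affect which rational functions vanish identically. There is now one independent variable $\lambda_e$ for each edge $e$ of $\mathcal G_{\rm L}$.

Let $\Lambda_\ell$ have entry $\lambda_e$ in position $(v,u)$ for each edge $e:u\to v$ that is shared or has label $\ell$. Define
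$$M=\sum_\ell q_\ell(I-\Lambda_\ell)^{-1}(I-\Lambda_\ell)^{-\top}.$$
The restriction of $M$ to $\mathbf V\cup\{0\}$ is the second moment matrix of $(X,1)$. Its Schur complement at node $0$ is $\Sigma$. Hence, $\sigma_{ij\cdot S}=M_{ij}-M_{iC}M_{CC}^{-1}M_{Cj}$.

**A Gaussian model for $M$.** Let $f_1,\dots,f_m$ be the standard basis of $\mathbb R^m$, and set
$$r=(\sqrt{q_1},\dots,\sqrt{q_m})^\top,\qquad P=rr^\top,\qquad Q=I-P.$$
Put $\Pi_e=I$ for a shared edge and $\Pi_e=f_\ell f_\ell^\top$ for a private edge with label $\ell$. Let $\Lambda$ be the block matrix whose $(v,u)$ block is $\sum_{e:u\to v}\lambda_e\Pi_e$. Up to reordering, it is the direct sum of the $\Lambda_\ell$, so $\det(I-\Lambda)=1$.

For a standard Gaussian vector $\xi$, let $Y=(I-\Lambda)^{-1}\xi$, with blocks $Y_v\in\mathbb R^m$. The scalars $Z_v=r^\top Y_v$ have covariance $M$. Therefore, $\sigma_{ij\cdot S}=\mathrm{Cov}(Z_i,Z_j\mid Z_C)$.

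Let the columns of $U$ be an orthonormal basis of the subspace $\{Y:Z_C=0\}$. The projection $J=UU^\top$ is block diagonal, with blocks $Q$ on $C$ and $I$ elsewhere. Put $\Phi=(I-\Lambda)U$, which has full column rank for all real $\lambda$, and define the symmetric matrix
$$\Gamma=\begin{pmatrix}U&0\\0&I\end{pmatrix}\begin{pmatrix}0&\Phi^\top\\ \Phi&-I\end{pmatrix}^{-1}\begin{pmatrix}U^\top&0\\0&I\end{pmatrix}.$$
Block inversion gives
$$\Gamma=\begin{pmatrix}U(\Phi^\top\Phi)^{-1}U^\top&U(\Phi^\top\Phi)^{-1}\Phi^\top\\ \Phi(\Phi^\top\Phi)^{-1}U^\top&\Phi(\Phi^\top\Phi)^{-1}\Phi^\top-I\end{pmatrix}.\tag{1}$$
Restricting the density of $Y$ to the subspace shows that the upper left block is $\mathrm{Cov}(Y\mid Z_C)$. The lower right block is an orthogonal projection minus the identity, so it is negative semidefinite.

Let
$$\Gamma_0=\Gamma|_{\lambda=0}=\begin{pmatrix}J&J\\J&J-I\end{pmatrix},\qquad \Theta=\begin{pmatrix}0&\Lambda^\top\\ \Lambda&0\end{pmatrix}.$$
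The Neumann series and the derivative of a matrix inverse give
$$\Gamma=\sum_{k\ge0}\Gamma_0(\Theta\Gamma_0)^k\ \ \text{near }\lambda=0,\qquad \partial\Gamma=\Gamma(\partial\Theta)\Gamma.\tag{2}$$

**Ports.** Call the first half of the coordinates of $\Gamma$ the *tail* side and the second half the *head* side. A *port* $x=(v,\text{side},z)$ is the vector equal to $z\in\{r,f_1,\dots,f_m\}$ in block $v$ of that side, and zero elsewhere. Write $\gamma(x,x')=x^\top\Gamma x'$. Then
$$\sigma_{ij\cdot S}=\gamma\big((i,\text{tail},r),(j,\text{tail},r)\big).$$

The matrix $\Theta$ links the tail of each edge to its head, and $\Gamma_0$ acts within nodes. Thus, for ports with vectors $z,z'$, the series in (2) reads
$$\gamma(x,x')=\sum_{(e_1,\dots,e_k)}\lambda_{e_1}\cdots\lambda_{e_k}\;z^\top D_0\Pi_{e_1}D_1\cdots\Pi_{e_k}D_k\,z'.\tag{3}$$
The sum is over all walks between the nodes of the two ports. The factor $D_t$ depends on the $t$-th visit as follows.

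| | node outside $C$ | node in $C$ |
|---|---|---|
| non-collider | $I$ | $Q$ |
| collider | $0$ | $-P$ |

At an end visit, the side of the port stands in for the missing edge, so a visit is a collider exactly when it has a head on both sides. The products of the form $r^\top\Pi Q\cdots Q\Pi r$ in (3) are Boolean cumulants (Speicher & Woroudi, 1997), although we need none of their theory.

### A.2 Proof of Theorem 1

**Soundness.** Consider a walk from $i$ to $j$ that is not open. If (O1) fails, its term in (3) contains the factor $0$. So assume that (O1) holds.

If (O2) fails, some factor $Q$ is separated from a factor $-P$, or from an end vector $r$, only by factors $I$ and $Q$. The term vanishes because $Qr=0$.

If (O3) fails, two private edges with different labels are separated only by factors $I$. The term vanishes because $f_\ell^\top f_{\ell'}=0$ for $\ell\ne\ell'$.

Hence, if there is no open walk, $\sigma_{ij\cdot S}$ vanishes near $\lambda=0$, and so vanishes identically.

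**Completeness.** We use two lemmas. The first handles walks without private edges, and the second joins such walks.

**Lemma 1 (Shared Walks)** *If some walk consisting of shared edges has a nonzero term in (3), then $\gamma(x,x')\not\equiv0$.*

*Proof.* Set all private weights to zero, so that only shared walks remain. Since $PQ=QP=0$, a nonzero matrix product in (3) is one of the following:

- $I$, if the walk does not visit $C$;
- $Q$, if it visits $C$, and only as a non-collider;
- $(-1)^\kappa P$, if it visits $C$ exactly $\kappa\ge1$ times, always as a collider.

Count the heads and tails that the walk places at nodes of $C$, with multiplicity and including the two ports. In the first case both counts are zero. In the second case there is at least one tail. In the third case there are $2\kappa$ heads and no tails. The monomial of the walk determines both counts. Therefore, all nonzero terms with the same monomial are equal, and they cannot cancel. ∎

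**Lemma 2 (Gluing)** *Let $e:u\to v$ be a private edge with label $\ell$, and let $x_{\rm t}=(u,\mathrm{tail},f_\ell)$ and $x_{\rm h}=(v,\mathrm{head},f_\ell)$. If $\gamma(x,x_{\rm t})\not\equiv0$ and $\gamma(x_{\rm h},x')\not\equiv0$, then $\gamma(x,x')\not\equiv0$.*

*Proof.* Suppose that $\gamma(x,x')\equiv0$. Put
$$a=\gamma(x,x_{\rm t}),\quad b=\gamma(x,x_{\rm h}),\quad c=\gamma(x_{\rm t},x'),\quad d=\gamma(x_{\rm h},x').$$
We have $\partial\Theta/\partial\lambda_e=x_{\rm t}x_{\rm h}^\top+x_{\rm h}x_{\rm t}^\top$. By (2), the vanishing of the first and second derivatives in $\lambda_e$ gives
$$ad+bc=0,\qquad ac\,\gamma(x_{\rm h},x_{\rm h})+bd\,\gamma(x_{\rm t},x_{\rm t})+(ad+bc)\,\gamma(x_{\rm t},x_{\rm h})=0.$$
Multiply the second identity by $ab$ and substitute $bc=-ad$. This yields
$$ad\,\big[b^2\gamma(x_{\rm t},x_{\rm t})-a^2\gamma(x_{\rm h},x_{\rm h})\big]=0.\tag{4}$$
Choose a real $\lambda$ with $ad\ne0$. At this point $b\neq0$ as well, since $bc=-ad$.

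By (1), $\gamma(x_{\rm h},x_{\rm h})\le0$. Since $m\ge2$ and all mixing weights are positive, $Qf_\ell\ne0$. Thus, the vector with $f_\ell$ in block $u$ is not annihilated by $U^\top$, and (1) gives $\gamma(x_{\rm t},x_{\rm t})>0$. The bracket in (4) is therefore positive, which is a contradiction. ∎

Because $\Gamma$ is symmetric, Lemma 2 also holds with $x_{\rm t}$ and $x_{\rm h}$ exchanged.

Now take an open walk and delete its private edges. This leaves shared segments, possibly of length zero. Each segment runs between two ports. Each of these is a port of a deleted edge, with vector $f_\ell$, or an end port at $i$ or $j$, with vector $r$. The term of each segment in (3) is nonzero, as the following three cases show.

- **The segment does not visit $C$.** It has no collider by (O1), so its coefficient is $z^\top z'$. This is positive if either vector is $r$. Otherwise, it equals $1$ by (O3).
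- **It has a non-collider visit to $C$.** By (O2), it has no collider and lies between two private edges. Its coefficient is $f_\ell^\top Qf_{\ell'}$, which is $1-q_\ell$ or $-\sqrt{q_\ell q_{\ell'}}$.
- **It visits $C$, and only as a collider.** By (O1), its coefficient is $\pm(z^\top r)(r^\top z')\ne0$.

By Lemma 1, $\gamma$ is not identically zero on the two ports of any segment. Applying Lemma 2 to the private edges in their order along the walk gives $\sigma_{ij\cdot S}\not\equiv0$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We use the walk form of d-separation (Koster, 2002). Two nodes are d-connected given a set if and only if some walk between them has all its colliders in the set and all its non-colliders outside it. Call such a walk *connecting*.

**Part 1.** By Theorem 1, it suffices to turn an open walk $\pi$ into a connecting walk in the composite DAG.

By (O2), $\pi$ has no non-collider visit to $C$ before its first private edge. This initial part therefore avoids $0$. It also avoids the nodes $v^*$, whose edges are private. If $\pi$ has no private edge, it is a connecting walk in $\mathcal G_1$, and we are done.

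Otherwise, let the first private edge have label $\ell$ and head $\delta\in\Delta$. Place the initial part of $\pi$ in the copy of $\mathcal G_\ell$.

- Suppose that $\pi$ traverses the edge against its direction. Replace the edge by $\delta_\ell\leftarrow y$. This preserves the collider status of $\delta$ and connects $i_\ell$ to $y$.
- Suppose that $\pi$ traverses it toward $\delta$. Follow $\pi$ from $\delta$ to the first visit to $C$, or to the end of $\pi$ if there is none. This stretch is directed by (O1) and lies in $\mathcal G_\ell$ by (O3). If it reaches the end, then $\pi$ is a connecting walk in $\mathcal G_\ell$, and we are done. Otherwise, it reaches some $s\in S$. Return from $s$ to $\delta$ along the same stretch, and append $\delta_\ell\leftarrow y$. This connects $i_\ell$ to $y$.

The same argument applied from $j$ either finishes the proof or connects a copy of $j$ to $y$. The two walks then join at $y$, which is an unconditioned non-collider.

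**Part 2.** Take a connecting walk in the composite DAG. If it avoids $y$, it lies in one component and gives an open walk.

Otherwise, consider its part from the copy of $i$ to the first visit to $y$. After the last collider of this part, or from its start if there is no collider, every edge is traversed against its direction. Let $\delta$ be the first node of $\Delta$ on this final stretch, including its starting node. Such a node exists because all children of $y$ are copies of nodes in $\Delta$. The edges of the stretch before $\delta$ point into nodes outside $\Delta$, so they are shared.

Cut the walk at $\delta$. If $\delta$ has a free intercept, append a private edge $\delta\leftarrow0$. Otherwise, append a private edge $\delta\leftarrow u$ with $u\in\mathbf V$, followed by an edge $u\leftarrow0$ that is shared or has the same label. The mean-varying assumption provides these edges, and the collider status of $\delta$ is unchanged. Do the same from the end at $j$, and join the two walks at $0$.

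The resulting walk satisfies (O1). Its only non-collider visits to $C$ are at $0$ and possibly at the appended neighbors of $0$. They lie in one trek, between the two appended private edges, so (O2) holds. The edges appended on one side are separated from that side's earlier private edges by a collider, and from the other side by $0$. Hence, (O3) holds, and Theorem 1 gives $\sigma_{ij\cdot S}\not\equiv0$. ∎

**Corollary 1.** Make all parameters free on $\Delta$ and shared elsewhere, with no intercept absent. Choose values at which each of the finitely many nonzero functions $\sigma_{ij\cdot S}$ is nonzero. By Theorem 2, CI in $\mathcal N(0,\Sigma)$ agrees with composite d-separation for all pairs of nodes. For both relations, a statement about two sets holds if and only if it holds for all pairs drawn from them. ∎

### A.4 Proof of Proposition 1

Since $y$ is an unconditioned root, it cannot be d-connected to both a copy of $i$ and a copy of $j$. The statistic is symmetric in $i$ and $j$, so assume that every $i_\ell$ is d-separated from both $y$ and $j_\ell$ given the copies of $S$. Under these conditions, Lemma 3.3 of Saeed et al. (2020) states that
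$$p_\ell(x_i,x_j\mid x_S)=p_1(x_i\mid x_S)\,p_\ell(x_j\mid x_S)\quad\text{for all }\ell,$$
where $p_\ell$ is the density of component $\ell$.

Condition on all component memberships and on all observations of $(X_S,X_j)$. Since $p_1$ is Gaussian, the observations of $X_i$ then follow a single linear regression with independent Gaussian errors of constant variance. The coefficient of $X_j$ is zero. The design matrix, including the intercept, has rank $|S|+2$ almost surely. The stated quantity is the usual $t$ statistic for this coefficient. It has the claimed distribution conditionally, and hence also unconditionally. ∎

### A.5 Proof of Theorem 3

In a centered pattern, node $0$ is isolated, and an edge is private exactly when its head is in $\Delta$. Given $S$, call a directed walk *shielded* if it visits $S$ before traversing any private edge. A *descent* is an unshielded directed walk that satisfies (O3). Thus, every visit of a descent to $S$ follows a private edge.

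**Lemma 3** *Let $(i-j)$ be an emergent edge with $i\notin\Delta$. For every $S\subseteq\mathbf V\setminus\{i,j\}$, there is an open walk or a descent from $i$ to $j$.*

*Proof.* A *ladder* is a sequence $c_0=j,c_1,\dots,c_k$, with $k\ge1$ and $c_1,\dots,c_{k-1}\notin\Delta$, such that for each $t\ge1$ some component $\mathcal G_{\ell_t}$ contains $i\to c_t\rightsquigarrow c_{t-1}$. Let $R$ be the set of last nodes of ladders.

*Step 1: $R$ contains a node of $\Delta$ or a child of $j$.* Suppose not, and put
$$S_0=\big(\mathrm{pa}(i)\cup R\cup\mathrm{pa}(R)\big)\setminus\{i\}.$$
Since $j$ is not adjacent to $i$ and has no child in $R$, we have $j\notin S_0$. As $(i-j)\in\mathbf E_{\rm M}$, some path without repeated nodes d-connects a copy $i_\ell$ to a copy of $j$ given the copies of $S_0$.

The parents of $i$ are conditioned on and $i\notin\Delta$, so this path starts with an edge $i_\ell\to c_\ell$. Its maximal directed initial part ends at $j_\ell$ or at a collider. Hence, $c\in\mathrm{an}_\ell^+(S_0\cup\{j\})$. Acyclicity excludes $c\in\mathrm{an}_\ell^+(\mathrm{pa}(i))$. Therefore, $c\in\mathrm{an}_\ell^+(R\cup\{j\})$, which means that $c$ starts or extends a ladder. So $c\in R$.

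Thus, $c_\ell$ is conditioned on and must be a collider. The next node of the path is a parent of $c_\ell$ other than $i_\ell$. It is not $y$, because $c\notin\Delta$. It is therefore a conditioned non-collider, which is a contradiction.

*Step 2.* Fix a ladder whose last node $c_k$ is in $\Delta$ or is a child of $j$. For $1\le t\le k$, let
$$W_t:\quad i\to c_t\rightsquigarrow c_{t-1}\rightsquigarrow\cdots\rightsquigarrow c_0,$$
with each piece taken from its component in the ladder. The walk $W_1$ satisfies (O3). If $W_{t-1}$ satisfies (O3) and is shielded, then $W_t$ satisfies (O3). Indeed, the new piece uses one label, and a visit to $S$ separates it from all private edges of the old pieces. Hence, the first unshielded $W_t$, if there is one, is a descent.

Otherwise, $W_k$ is shielded. Its first edge is then shared, so $c_k\notin\Delta$ and $c_k$ is a child of $j$. Follow $W_k$ to its first visit to $S$, return to $c_k$ along the same edges, and finish with $c_k\leftarrow j$. This walk uses only shared edges and visits $S$ only at its single collider. It is open. ∎

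We now prove the theorem. Theorem 2 gives $\mathbf E_\rho\subseteq\mathbf E_{\rm M}$. Take $(i-j)\in\mathbf E_{\rm M}$ and fix $S$. If $i$ and $j$ are adjacent in some component, that edge is an open walk. So assume that $(i-j)$ is emergent.

**Case 1: $i,j\in\Delta$.** If they have no common ancestor in any component, they are uncorrelated in every component. All means are zero, so $\Sigma_{ij}\equiv0$ and $(i-j)\notin\mathbf E_\rho$.

Otherwise, some $\mathcal G_\ell$ contains a collider-free path between them. If its first edge points out of $i$, prepend $i\leftarrow i^*\to i$ with label $\ell$, and treat the end at $j$ likewise. The result is one trek with a single label, whose first and last edges are private. It is open.

**Case 2: $i\notin\Delta$ and $j\in\Delta$.** A descent from $i$ to $j$ ends with a private edge, so it is open. Lemma 3 therefore provides an open walk.

**Case 3: $i,j\notin\Delta$.** Apply Lemma 3 in both directions. We may assume that it gives descents $\pi$ from $i$ to $j$ and $\pi'$ from $j$ to $i$, neither of which is open. Each then contains a private edge and visits $S$ after its last private edge. Let $s$ and $s'$ be the first such visits on $\pi$ and $\pi'$. Let $\delta$ be the head of the last private edge of $\pi$. Concatenate the following three treks.

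1. Follow $\pi$ from $i$ to $s$.
2. Return along $\pi$ from $s$ to $\delta$, and traverse $\delta\leftarrow\delta^*\to\delta$ with label $1$. Then follow $\pi$ from $\delta$ to $j$, and $\pi'$ from $j$ to $s'$.
3. Return along $\pi'$ from $s'$ to $j$.

The colliders are $s$ and $s'$, so (O1) holds. The first and third treks satisfy (O2) and (O3) by the definition of a descent and the choice of $s$ and $s'$. In the second trek, every interior visit to $S$ lies between $\delta^*\to\delta$ and the last private edge of $\pi'$, which gives (O2). This trek passes through $s$ between $\delta^*$ and $\pi'$, which gives (O3). Private edges in different treks are separated by a collider. Hence, the walk is open.

Since $S$ was arbitrary, Theorem 1 completes the proof. ∎

### A.6 Proofs of Theorem 4 and Proposition 2

With zero means and unit variances, expanding $(I-\Lambda_\ell)^{-1}$ gives the trek rule. The entry $\Sigma_{uv}$ is the sum, over $\ell$ and over pairs of directed paths in $\mathcal G_\ell$ with a common source, of $q_\ell$ times the product of the edge weights. The *left leg* of the pair ends at $u$, and the *right leg* ends at $v$.

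A *restriction* forbids one node on the left legs, or on the right legs, of one component. For a set $F$ of restrictions, let $\Sigma^F$ be the sum over the pairs that respect $F$.

**Lemma 4 (Simulating Restrictions)** *Given such a mixture, sets $A,B$, and restrictions $F$, one can attach $2|F|$ new nodes, each by one private edge, and enlarge $A,B$ to $A',B'$ by $|F|$ nodes each, so that the generic ranks satisfy $\operatorname{rank}\Sigma_{A',B'}=|F|+\operatorname{rank}\Sigma^F_{A,B}$.*

*Proof.* It suffices to remove one restriction at a time. By symmetry, suppose that it forbids $w$ on the left in component $\ell$. Drop this restriction. Add nodes $t,t'$ and private edges $t\to w\to t'$ with label $\ell$ and weights $\tau,\tau'$. Add row $t'$ and column $t$.

Let $L_u$ be the total weight of the allowed left paths from $w$ to $u$ in $\mathcal G_\ell$. Let $R_v$ be the total weight of the allowed pairs in the enlarged $\mathcal G_\ell$ whose legs end at $w$ and $v$. The new entries in positions $(t',t)$, $(u,t)$, and $(t',v)$ are
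$$q_\ell\tau\tau',\qquad q_\ell\tau L_u,\qquad q_\ell\tau'R_v.$$
Pivoting on $(t',t)$ subtracts $q_\ell L_uR_v$ from entry $(u,v)$. This is exactly the contribution of the allowed pairs in $\mathcal G_\ell$ whose left leg contains $w$, which include all pairs with source $t$. Hence, the Schur complement is the original restricted matrix. ∎

**Hardness in Theorem 4.** We first put SDIT in a standard form, following Valiant (1979). Represent each matrix entry by an acyclic network from its row to its column, with edge weights equal to $1$ or to a variable. A path contributes its weight times $(-1)^k$, where $k\ge1$ is its number of interior nodes. Parallel composition gives sums, subdivision changes signs, and chains of diamonds give powers of two. Thus, the networks have polynomial size.

Let $E_1$, $E_2$, and $E_3$ record the edges from rows to interior nodes, among interior nodes, and from interior nodes to columns. The original matrix is $-E_1(I+E_2)^{-1}E_3$, and $\det(I+E_2)=1$. Its determinant therefore equals that of
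$$\begin{pmatrix}0&E_1\\E_3&I+E_2\end{pmatrix}.$$
Replacing every entry $1$ by the same new variable homogenizes this determinant. Hence, we may assume that the input is a matrix $H(x)$ whose entries are variables or zero, with at least two nonzero entries.

Create one component for each nonzero position of $H$. All components share a star with center $p$ and the following edges:

- $u_h\to p$, with weight $\lambda_h$, for each variable $x_h$;
- $p\to a_i$, with weight $\alpha_i$, for each row $i$;
- $p\to b_j$, with weight $\beta_j$, for each column $j$.

Consider the component for a position $(i,j)$ that holds $x_h$. On its left legs, forbid all $a_{i'}$ with $i'\ne i$ and all $u_{h'}$ with $h'\ne h$. On its right legs, forbid all $b_{j'}$ with $j'\ne j$. Only the sources $p$ and $u_h$ contribute, so
$$\Sigma^F_{a_ib_j}=\begin{cases}\alpha_i\beta_j(1+\lambda_h^2)/m,&H_{ij}=x_h,\\0,&H_{ij}=0.\end{cases}$$
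The determinant of this matrix vanishes identically if and only if $\det H(x)$ does.

Lemma 4 removes the restrictions and leaves every component a forest. Finally, add a new sink and, in each component, one private edge into it from each connected piece. This makes every component a tree and changes no covariance among the other nodes.

**Reduction to SDIT.** Since $M_{00}=1$, we have $\det\Sigma_{A,B}=\pm\det M_{A\cup\{0\},B\cup\{0\}}$. The matrix
$$K=\begin{pmatrix}0&(I-\Lambda)^\top\\I-\Lambda&-I\end{pmatrix}$$
has integer affine entries and determinant $\pm1$. The upper left block of $K^{-1}$ is $(I-\Lambda)^{-1}(I-\Lambda)^{-\top}$.

Border $K$ with one row for each node of $A\cup\{0\}$ and one column for each node of $B\cup\{0\}$. Each carries the all-ones vector in the tail block of its node and zeros elsewhere. The Schur complement of $K$ in the bordered matrix is $-mM_{A\cup\{0\},B\cup\{0\}}$. Hence, the bordered matrix is an equivalent SDIT instance. ∎

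**Proposition 2.** Let the given graph have vertices $1,\dots,k$. For each vertex $i$, create a shared edge $t_i\to p_i$ with weight $\tau_i$. For $\ell=1,2$, add a private edge $p_i\to b_i^\ell$ with label $\ell$ and weight $\beta_i^\ell$.

For each edge $e=\{i,j\}$ with $i<j$, create shared paths $v_e\to c_{e,i}\to p_i$ and $v_e\to c_{e,j}\to p_j$. Let $z_e$ be the product of their four weights. In component $1$, forbid $c_{e,j}$ on the left and $c_{e,i}$ on the right. In component $2$, do the opposite.

Take all $p_i$ and $t_i$ as rows and all $b_i^\ell$ as columns, and divide column $b_i^\ell$ by $q_\ell\beta_i^\ell$. The nonzero entries of the restricted matrix are then:

- $\tau_i$ in position $(t_i,b_i^\ell)$;
- $1+\tau_i^2$ in position $(p_i,b_i^\ell)$;
- $z_e$ in positions $(p_i,b_j^1)$ and $(p_j,b_i^2)$, for each edge $e=\{i,j\}$ with $i<j$.

Subtract column $b_i^2$ from column $b_i^1$ for every $i$. The matrix becomes block triangular. One diagonal block is $\mathrm{diag}(\tau_i)$, which is generically invertible. The other has entries $z_e$ at $(i,j)$ and $-z_e$ at $(j,i)$. This is the Tutte matrix of the graph, whose generic rank is $2\nu$ (Lovász, 1979). Lemma 4 gives the claim with $c=k+|F|$. ∎
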